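# Learning Pairwise Verifiers from Overlapping Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

A *verifier* receives two inputs and estimates whether they share a class. Verifiers screen the advice produced by Trustworthy Actionable Perturbations, but their published generalization bound deteriorates with the number of classes $k$ and is void unless the sample size $n$ exceeds $k^2$. We study how far this dependence can be improved on a feature space with $N$ points, with $m\ge2$ samples per class and the absolute loss. Let $\tau$ bound the factor by which the Bayes classifier beats random guessing. We prove that any learner needs

$$n=\Omega\left(\frac{N\tau}{\epsilon^2}+\frac{N\tau\log\tau}{m\,\epsilon^4}\right)$$

samples to come within $\epsilon$ of the best verifier. This holds when $\epsilon$ is below an absolute constant, $\tau\le k$ is above one, and $N\gtrsim\tau\log\tau/\epsilon^2$.

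We also give a learner, not efficient in general, that always matches this bound within a factor $O(\log\tau)$. It matches within a constant if $m\le1/\epsilon$, if $m\gtrsim\log\tau/\epsilon^2$, or if $\tau$ is bounded. The number of classes enters both bounds only through $\tau$. In contrast, unrestricted empirical risk minimization over all pairs can need order $N\sqrt k$ samples even when $\tau=2$.

## 1. Introduction

A person who receives an unwelcome decision from a classifier usually wants to know what to change. Such advice is useful only if it improves their real prospects, and a change that merely exploits a flaw in the classifier does not. In their framework of Trustworthy Actionable Perturbations (TAP), Friedbaum, Adiga and Tandon (2024a) screen advice with a second model, the *verifier*, which estimates whether two inputs belong to the same class. They train it on all pairs formed from $n$ labelled points. For $k$ classes in dimension $d$, their Theorem 2.3 bounds its generalization gap by

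$$O\Big(\big(k/\sqrt{n^2-k^2n}\big)^{1/d}\Big),\tag{1}$$

and they conclude that the training set must grow like $\sqrt k$. A pairwise model of the same kind underlies their later work on uncertainty (Friedbaum et al., 2024b).

Suppose a hospital assigns each patient one of several thousand diagnoses, while the intake form only narrows the diagnosis to one of ten equally large families. No classifier is accurate, yet a verifier can reject nine out of ten mismatched pairs. One would hope that its training cost depends on the ten and not on the thousands. In general, however, classes overlap without forming families, and it is not clear what should replace $k$.

Earlier work does not settle this question. Bounds for pairwise and contrastive learning measure the complexity of a chosen hypothesis class (Clémençon et al., 2008; Vogel et al., 2018; Hieu and Ledent, 2026). Work on co-occurrence matrices and mixtures assumes low rank (Li et al., 2015; Huang et al., 2018; Chhor et al., 2024). The closest result is due to Jain and Orlitsky (2020): learning an $N\times N$ distribution of rank $r$ takes $Nr/\epsilon^2$ independent pairs, up to logarithmic factors. For a verifier the rank can be as large as $\min\{k,N\}$, however much the classes overlap.

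We work with $\tau$, the Bayes accuracy divided by the chance level $1/k$, and make no assumption on rank. On a feature space with $N$ points and under the absolute loss, we obtain three results.

<u>A Lower Bound for Every Learner</u>: Under the restrictions listed below Table 1, we construct instances that require order $N\tau/\epsilon^2+N\tau\log\tau/(m\epsilon^4)$ samples (Theorem 2.2). The second term is our main contribution. It comes from a construction that hides about $\tau\log\tau/\epsilon^2$ independent parameters in a typical feature value.

<u>A Nearly Matching Learner</u>: We give a two-step learner whose sample size involves $k$ only through $\tau$ (Theorem 2.3). A suitably rescaled same-class pair distribution has trace norm at most $\tau$, but trace-norm bounds are quadratic in that norm (Srebro and Shraibman, 2005). We use the nonnegativity of the class distributions to obtain a nearly linear dependence.

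<u>The Origin of the $\sqrt k$ Rate</u>: Training an unrestricted verifier on all pairs can need order $N\sqrt k$ samples even when $\tau=2$ (Proposition 2.4). With two samples per class and fixed accuracy, this is order $N^2$, while our learner needs $O(N)$.

| Samples per class | Necessary | Sufficient |
|---|---|---|
| $m\le1/\epsilon$ | $N\tau\log\tau/(m\epsilon^4)$ | the same |
| intermediate | $N\tau\log\tau/(m\epsilon^4)$ | larger by $\min\{m\epsilon,\log\tau\}$ |
| $m\ge C\log\tau/\epsilon^2$ | $N\tau/\epsilon^2$ | the same |

*Table 1. Total sample size for excess risk $\epsilon$, up to constants. The lower bounds assume $\epsilon\le c$, $C\le\tau\le k$ and $N\ge C\tau\log\tau/\epsilon^2$, where $c$ and $C$ are absolute constants.*

## 2. Verifiers for Overlapping Classes

**Problem Setting and Goals:** The feature space $\mathcal X$ has $N$ points, as it does for categorical or binned tabular data. There are $k\ge2$ equally likely classes with unknown distributions $p=(p_1,\dots,p_k)$. As in Friedbaum et al. (2024a), the training set contains $m\ge2$ independent samples from each class, so $n=km$. Define

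$$\mu=\frac1k\sum_ip_i,\qquad G=\frac1k\sum_ip_ip_i^\top,\qquad F=\frac1{k(k-1)}\sum_{i\ne j}p_ip_j^\top .$$

These are the laws of a single point, a same-class pair and a different-class pair. The norm $\|\cdot\|_1$ and inner products of matrices are entrywise, and logarithms are natural.

A verifier is any map $V:\mathcal X^2\to[0,1]$. We use the balanced risk from TAP with the absolute loss,

$$R(V)=\langle F,V\rangle+\langle G,1-V\rangle .$$

Put $D=G-\mu\mu^\top$. Since $G-F=\frac k{k-1}D$, the excess risk over the best verifier is

$$\mathcal E(V)=\frac k{k-1}\sum_{x,y}\psi\big(D(x,y),V(x,y)\big),\qquad\psi(a,v)=a_+-av.\tag{2}$$

For $v\in[0,1]$, the function $\psi(\cdot,v)$ is nonnegative, 1-Lipschitz and positively homogeneous.

**Measuring Overlap:** The Bayes classifier has accuracy $\frac1k\sum_x\max_ip_i(x)$. We compare this with guessing.

**Definition 2.1 (Advantage over chance).** The advantage of $p$ is $\tau(p)=\sum_x\max_ip_i(x)$. We write $\mathcal P_\tau=\{p:\tau(p)\le\tau\}$.

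The advantage lies between $1$ and $\min\{k,N\}$. Its logarithm is the maximal leakage of Issa et al. (2020). If every class is a mixture of the same $r$ distributions, then $\tau(p)\le r$.

**Limits of Learnability:** Our bounds are expressed through

$$n^*=\frac{N\tau}{\epsilon^2}\left(1+\frac{\log\tau}{m\epsilon^2}\right).$$

Learners may be randomized and may know $\tau$ and $\epsilon$.

**Theorem 2.2.** *There are absolute constants $c,C>0$ with the following property. Suppose $0<\epsilon\le c$, $C\le\tau\le k$ and $N\ge C\tau\log\tau/\epsilon^2$. If $n\le c\,n^*$, then for every learner there is a $p\in\mathcal P_\tau$ on which $\mathbb E\,\mathcal E(V)\ge\epsilon$.*

The hard instance associates a sparse vector with each class. A sample reveals either one coordinate of that vector or the index of its best match in a hidden Gaussian codebook. An accurate verifier must be correlated with the codebook entries. Hypercontractivity shows that a class reveals only $O(\min\{m^2\epsilon^2,m\log\tau\})$ nats about them. The proof is in Appendix A.2.

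**Attaining the Limit:** The lower bound is never off by more than a factor $O(\log\tau)$.

**Theorem 2.3.** *There is an absolute constant $C$ with the following property. Let $2\le\tau\le N$ and $0<\epsilon\le1/2$, and set*

$$\kappa=\begin{cases}1&\text{if }m\ge C\log\tau/\epsilon^2,\\ \min\{\lceil m\epsilon\rceil,\log\tau\}&\text{otherwise.}\end{cases}$$

*If $n\ge C\kappa\,n^*$, then Algorithm 1 achieves $\mathbb E\,\mathcal E(V)\le\epsilon$ for every $p\in\mathcal P_\tau$.*

The proof, in Appendix A.3, estimates $G$ and $\mu$, and hence $F$, in $\ell_1$. Minimizing the estimated risk therefore also gives excess risk $O(\epsilon)$ for any fixed bounded loss.

**Training on All Pairs:** Let $\hat G$ and $\hat F$ be the empirical laws of the ordered pairs of distinct samples with equal and with unequal labels. The training rule of TAP minimizes the risk with these in place of $G$ and $F$.

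**Proposition 2.4.** *Let $V$ be any minimizer of this empirical risk over all verifiers. For every $p\in\mathcal P_\tau$,*

$$\mathbb E\,\mathcal E(V)\le5\sqrt{N\tau/n}+2N\sqrt k/n .$$

*If $N$ and $k$ are even, there is a $p\in\mathcal P_2$ on which $\mathbb E\,\mathcal E(V)\ge1/4$ whenever $3N\le n\le N\sqrt{k/10}$.*

The failure occurs because the training set has fewer than $n^2/k$ same-class pairs, too few to cover $\mathcal X^2$. Appendix A.4 gives the details.

*Remark 2.5.* To compare with (1), divide $[0,1]^d$ into $N=\lceil1/\epsilon\rceil^d$ cubes. Binning cannot increase the Bayes accuracy. A verifier that is 1-Lipschitz in the maximum norm is within $\epsilon$ of one that is constant on pairs of cubes. By Theorem 2.3, $O(N\tau\log\tau/\epsilon^4)$ samples therefore bring the expected risk within $3\epsilon$ of the best such Lipschitz verifier. Two samples per class are enough for this, whereas (1) requires more than $k$. In the other direction, Theorem 2.2 with $\tau=k$ shows that, on large finite feature spaces, linear growth in $k$ is unavoidable without an assumption on overlap.

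## 3. Training the Verifier

**Two Step Training Method:** Put $\eta=\epsilon/50$, $m'=\lfloor m/2\rfloor$ and $n'=km'$. Take two disjoint sets of $m'$ samples from class $i$, with empirical distributions $\hat p_i$ and $\hat p_i'$. Let $\hat\mu$ be the empirical distribution of all $n$ samples. Step 1 fits the classes jointly. When classes are small, Step 2 uses the second half of the data to correct that fit.

**Solving Step 1:** A single $p_i$ cannot be estimated from $m\ll N$ samples, so we measure error in a weaker way. For vectors $d_1,\dots,d_k\in\mathbb R^{\mathcal X}$, define the seminorm

$$\|d\|_\tau^2=\max_{r\in\mathcal P_\tau}\ \max_{h\in[-1,1]^{N\times N}}\ \frac1k\sum_i\sum_xr_i(x)\langle h_x,d_i\rangle^2,\tag{3}$$

where $h_x$ is row $x$ of $h$. Step 1 returns a $q\in\mathcal P_\tau$ that minimizes $\|\hat p-q\|_\tau$. We show in the Appendix that $\mathbb E\|\hat p-p\|_\tau^2$ is at most

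$$v=\frac{3N\tau}{n'}+\frac{13\log\tau}{m'}.$$

**Solving Step 2:** Let $\mathcal N$ be the $\eta$-net of same-class laws constructed in Lemma A.5, and let $\mathcal H=\{\operatorname{sign}(A-A'):A,A'\in\mathcal N\}$. Write $[\cdot]_B$ for clipping to $[-B,B]$. For $h\in\mathcal H$, we estimate $\langle G,h\rangle$ by the truncated mean

$$\hat g(h)=\frac1k\sum_i\sum_x\hat p_i'(x)\Big(\langle h_x,q_i\rangle+\big[\langle h_x,\hat p_i-q_i\rangle\big]_B\Big).\tag{4}$$

We then select from $\mathcal N$ by the minimum distance rule of Yatracos (1985).

**Algorithm 1: Training a verifier**

1. Compute $q\in\arg\min_{q\in\mathcal P_\tau}\|\hat p-q\|_\tau$.
2. If $m\ge C\log\tau/\epsilon^2$, set $\tilde G=\frac1k\sum_iq_iq_i^\top$ and go to line 5.
3. Set $B=\infty$ if $\lceil m\epsilon\rceil\le\log\tau$, and $B=v/\eta$ otherwise.
4. Choose $\tilde G\in\mathcal N$ to minimize $\max_{h\in\mathcal H}|\langle\tilde G,h\rangle-\hat g(h)|$.
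5. Return $V(x,y)=\mathbf 1\{\tilde G(x,y)>\hat\mu(x)\hat\mu(y)\}$.

**Computation:** Algorithm 1 uses exhaustive search. When $m\ge C\tau/\epsilon^2$, a semidefinite relaxation of Step 1 attains the sample size $O(N\tau/\epsilon^2)$ in polynomial time (end of Appendix A.3).

**Concluding Remarks & Future Work:** On large finite feature spaces, the worst-case cost of learning a verifier is set, up to a logarithmic factor, by the advantage over chance and the number of samples per class. In the range of Theorem 2.2, the best rate $N\tau/\epsilon^2$ is attainable exactly when $m$ is at least of order $\log\tau/\epsilon^2$. We have not closed the gap in the middle row of Table 1, which is at most $O(\log\tau)$. We also do not know whether efficient learners can attain these rates when $m\ll\tau/\epsilon^2$.

## Impact Statement

This work is theoretical. Its guarantees concern average error on pairs drawn from the class distributions, and they do not certify any individual piece of advice.

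## References

Chhor, J., Klopp, O., and Tsybakov, A. B. Generalized multi-view model: adaptive density estimation under low-rank constraints. arXiv preprint, 2024.

Clémençon, S., Lugosi, G., and Vayatis, N. Ranking and empirical minimization of U-statistics. *Annals of Statistics*, 2008.

Friedbaum, J., Adiga, S., and Tandon, R. Trustworthy actionable perturbations. *ICML*, 2024a. arXiv:2405.11195.

Friedbaum, J., Adiga, S., and Tandon, R. Fine-grained uncertainty quantification via collisions. arXiv:2411.12127, 2024b.

Hadar, U. and Shayevitz, O. Distributed estimation of Gaussian correlations. *IEEE Transactions on Information Theory*, 2019.

Hieu, N. M. and Ledent, A. A refined generalization analysis for extreme multi-class supervised contrastive representation learning. arXiv:2605.07596, 2026.

Huang, Q., Kakade, S. M., Kong, W., and Valiant, G. Recovering structured probability matrices. *ITCS*, 2018.

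Issa, I., Wagner, A. B., and Kamath, S. An operational approach to information leakage. *IEEE Transactions on Information Theory*, 2020.

Jain, A. and Orlitsky, A. Linear-sample learning of low-rank distributions. *NeurIPS*, 2020.

Li, J., Rabani, Y., Schulman, L. J., and Swamy, C. Learning arbitrary statistical mixtures of discrete distributions. *STOC*, 2015.

Lupanov, O. B. On rectifier and switching-and-rectifier schemes. *Doklady Akademii Nauk SSSR*, 1956.

Nelson, E. The free Markoff field. *Journal of Functional Analysis*, 1973.

Nesterov, Y. Semidefinite relaxation and nonconvex quadratic optimization. *Optimization Methods and Software*, 1998.

O'Donnell, R. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

Pisier, G. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

Srebro, N. and Shraibman, A. Rank, trace-norm and max-norm. *COLT*, 2005.

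Vogel, R., Bellet, A., and Clémençon, S. A probabilistic theory of supervised similarity learning for pointwise ROC curve optimization. *ICML*, 2018.

Yatracos, Y. G. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 1985.

## A. Appendix

Section A.1 collects sampling estimates. Section A.2 proves the lower bound, Section A.3 analyzes Algorithm 1, and Section A.4 treats training on all pairs. Throughout, $\bar r(x)=\max_ir_i(x)$. Constants hidden in $O(\cdot)$ and $\asymp$ are absolute and do not depend on the constants $c,C$ of the theorems.

### A.1 Sampling Estimates

**Lemma A.1.** *Let $\hat p_i$ be the empirical distribution of $m\ge1$ samples from $p_i$, with all samples independent.*

*(a) For fixed $r\in\mathcal P_\tau$, we have $\mathbb E\big\|\frac1k\sum_i(\hat p_i-p_i)r_i^\top\big\|_1\le\sqrt{N\tau/(km)}$.*

*(b) If $m\ge2$ and $p\in\mathcal P_\tau$, then $\mathbb E\|\hat G-G\|_1\le2\sqrt{N\tau/(km)}+2N/(m\sqrt k)$.*

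*(c) If $p_1,\dots,p_k$ are drawn i.i.d. from a finite family whose pointwise maximum has total mass at most $\tau$, then $\mathbb E\|G-\mathbb EG\|_1\le\tau/\sqrt k$.*

*Proof.* Suppose a centered random matrix has entry variances at most $a(x,y)b(x,y)$, where $b$ is a probability distribution. By Cauchy–Schwarz, its expected $\ell_1$ norm is at most $(\sum_{x,y}a(x,y))^{1/2}$.

For (a), the variance of entry $(x,y)$ is at most

$$\frac1{k^2m}\sum_ip_i(x)r_i(y)^2\le\frac{\bar r(y)}{km}\cdot\frac1k\sum_ip_i(x)r_i(y).$$

For (b), let $\alpha_{ij}$ be the indicator vector of sample $j$ of class $i$, minus $p_i$. Then $\hat G-G=\Lambda+\Lambda^\top+Z$, where

$$\Lambda=\frac1k\sum_i(\hat p_i-p_i)p_i^\top,\qquad Z=\frac1{km(m-1)}\sum_i\sum_{j\ne j'}\alpha_{ij}\alpha_{ij'}^\top .$$

Part (a) bounds $\Lambda$. Two summands of $Z$ are uncorrelated unless they involve the same two samples. Hence

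$$\operatorname{Var}Z(x,y)\le\frac{2G(x,y)}{km(m-1)}\le\frac{4G(x,y)}{km^2}.$$

For (c), let $\bar p$ be the pointwise maximum of the family. The variance of $G(x,y)$ is at most $\bar p(x)\bar p(y)\,\mathbb EG(x,y)/k$. ∎

Taking all $r_i$ equal in (a) gives $\mathbb E\|\hat\mu-\mu\|_1\le\sqrt{N/n}$.

### A.2 Proof of Theorem 2.2 (Lower bound for every learner)

We draw $p\in\mathcal P_\tau$ at random and bound the average excess risk from below. Let $S$ denote the training set, and put

$$Q=\lfloor\tau/2\rfloor,\qquad L=\log Q.$$

By choosing $C$ large, we may assume that $Q$ exceeds any fixed constant. The first lemma is a standard consequence of the variational formula for relative entropy.

**Lemma A.2.** *Let $g\in\mathbb R^d$ have i.i.d. coordinates that are standard Gaussians or uniform signs, and suppose $I(g;S)\le d/50$. If the numbers $V_{j,z}\in[0,1]$ are computed from $S$ and independent randomness, then*

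$$\frac1{2d}\sum_{j\le d}\sum_{z=\pm1}\mathbb E[zg_jV_{j,z}]\le\frac1{10}.$$

*Proof.* Let $\tilde g=\mathbb E[g\mid S]$. The prior satisfies $\mathbb Ee^{\langle\lambda,g\rangle}\le e^{\|\lambda\|_2^2/2}$. So, for every $\lambda$, the relative entropy of the posterior with respect to the prior is at least $\langle\lambda,\tilde g\rangle-\|\lambda\|_2^2/2$. Taking $\lambda=\tilde g$ gives $\mathbb E\|\tilde g\|_2^2\le2I(g;S)\le d/25$. The sum in the statement is at most $\frac1{2d}\sum_j\mathbb E|\tilde g_j|\le1/10$. ∎

We next study the stability of the position of a Gaussian maximum. For $\xi\in\mathbb R^Q$, let

$$f_u(\xi)=Q\cdot\mathbf 1\{\arg\max\xi=u\}.$$

Let $\xi,\xi'$ be standard Gaussian vectors with $\operatorname{Cov}(\xi,\xi')=\rho I$, and define

$$\Psi(\rho)=\mathbb E[f_1(\xi)f_1(\xi')]=Q\Pr(\arg\max\xi=\arg\max\xi').$$

The Hermite expansion of $f_1$ gives $\Psi(\rho)=\sum_{j\ge0}w_j\rho^j$, with $w_j\ge0$, $w_0=1$ and $\sum_jw_j=Q$.

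Put $\gamma=\mathbb E\max_u\xi_u$, so that $\gamma^2\asymp L$. Then $\mathbb E[f_1\xi_1]=\gamma$. Since $f_1$ is independent of $\sum_u\xi_u$, we have $\mathbb E[f_1\xi_u]=-\gamma/(Q-1)$ for $u\ne1$. Therefore

$$w_1=\gamma^2Q/(Q-1).$$

**Lemma A.3.** *Let $\rho\in[-1,1]$ be a random variable all of whose moments are nonnegative. For integers $0\le r\le m$,*

$$\mathbb E\,\Psi(\rho)^r\le\mathbb E\,e^{6mL\rho},\qquad\mathbb E[\Psi(\rho)-1-w_1\rho]\le\mathbb E[e^{6L\rho}-1-6L\rho].$$

*Proof.* We use the usual derivation of the level inequalities (O'Donnell, 2014). Gaussian hypercontractivity (Nelson, 1973) states that $\mathbb E[f(\xi)f(\xi')]\le\|f\|_{1+a}^2$ when the correlation is $a\in[0,1]$. Hence

$$\Psi(a)\le Q^{2a/(1+a)}\le e^{2La}.$$

For $1\le j\le2L$, take $a=j/(2L)$ to obtain $w_j\le(2eL/j)^j\le(6L)^j/j!$.

Choose an even integer $j_0\in[L,2L]$. For $a\in[-1,1]$,

$$0\le\Psi(a)\le P(a):=\sum_{j<j_0}w_ja^j+Qa^{j_0}.$$

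Also $Q\le e^{j_0}\le(2eL/j_0)^{j_0}\le(6L)^{j_0}/j_0!$. Thus the coefficients of $P(a)$ are nonnegative and are dominated by those of $e^{6La}$. It follows that the coefficients of $P(a)^r$ are dominated by those of $e^{6mLa}$. Taking expectations term by term proves both claims. ∎

**Case 1: $k\ge(60\tau/\epsilon)^2$.**

*Construction.* Encoding a vector by the position of a Gaussian maximum is a known device (e.g., Hadar and Shayevitz, 2019). The logarithmic gain it provides here is analogous to the one in Lupanov's (1956) decomposition of Boolean matrices. Set

$$t=\left\lfloor\frac{\gamma^2}{400\epsilon^2}\right\rfloor,\qquad\beta=\frac\gamma{\sqrt t}\ge20\epsilon,\qquad J=\left\lfloor\frac N{2Q}\right\rfloor .$$

Then $t\asymp L/\epsilon^2$. We use two kinds of feature values:

- *anchors* $(j,b,z)\in[t]\times[Q]\times\{\pm1\}$;
- *codes* $(a,u)\in[J]\times[Q]$.

The assumption on $N$ ensures that $2tQ+JQ\le N$. Each code receives an independent standard Gaussian array $g_{a,u}\in\mathbb R^{t\times Q}$. The hidden vector $g$ thus has $d=JQ^2t$ coordinates.

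A *type* $T$ consists of one anchor $(j,b_j,z_j)$ for each $j\in[t]$. Associate with it the unit vector $v_T=t^{-1/2}\sum_jz_je_{j,b_j}$, and let

$$u_a(T)=\arg\max_u\langle g_{a,u},v_T\rangle .$$

The distribution $p_T$ puts mass $1/(2t)$ on each anchor of $T$, and mass $1/(2J)$ on each code $(a,u_a(T))$. The pointwise maximum over all types has total mass at most $Q+Q/2\le\tau$. We give the $k$ classes independent uniformly random types.

Let $T,T'$ be types that share $s$ prescribed coordinates and are otherwise independent and uniform. Put $\rho=\langle v_T,v_{T'}\rangle$. Then $t\rho$ equals $s$ plus a sum of $t-s$ independent variables. Each of these equals $+1$ and $-1$ with probability $1/(2Q)$ apiece, and is zero otherwise. Hence all moments of $\rho$ are nonnegative. For $\theta\ge0$, the inequality $\cosh\theta-1\le\theta^2e^\theta/2$ gives

$$\mathbb Ee^{\theta t\rho}\le\exp\Big(\theta s+\frac{t\,\theta^2e^\theta}{2Q}\Big).\tag{5}$$

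*Information in the sample.* Consider the $m$ samples of one class. Their *pattern* records which samples are anchors and which are codes, together with the indices $j$ and $a$. The pattern and the $s\le m$ distinct revealed anchors are independent of $g$. The remaining data form a vector $U\in[Q]^r$, listing $u_a(T)$ for the $r\le m$ distinct sampled indices $a$.

Fix the pattern. The information in $U$ about $g$, given the revealed anchors, is at most the expected relative entropy of its conditional law with respect to the uniform law. By Jensen's inequality, this is at most

$$\log\Big(Q^r\Pr\big(U(T)=U(T')\big)\Big)=\log\mathbb E\,\Psi(\rho)^r.$$

Here $T,T'$ share the revealed anchors and use the same $g$. The equality holds because the arrays for different $a$ are independent.

Suppose $m\le t/12$, and put $\theta=6mL/t\le L/2$. Lemma A.3 and (5) bound the information by

$$\theta m\big(1+3L/\sqrt Q\big)\le24m^2L/t.$$

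For every $m$, the information is also at most $mL$, and this is at most $12m^2L/t$ when $m>t/12$. The samples of different classes are independent given $g$, so

$$I(g;S)\le24\,nL\min\{1,m/t\}.$$

Since $JQ\asymp N$, we have $(d/L)\max\{1,t/m\}\asymp n^*$. For small enough $c$, the assumption $n\le cn^*$ therefore gives

$$I(g;S)\le d/50.\tag{6}$$

*The signal.* Let $G_g$ and $\mu_g$ be the expectations of $G$ and $\mu$ over the types, with $g$ fixed. For a code $x=(a,u)$ and an anchor $y=(j,b,z)$,

$$G_g(x,y)-\mu_g(x)\mu_g(y)=\frac{K-K_0}{8d},$$

where

$$K=Q\Pr(u_a(T)=u\mid g,\ y\in T),\qquad K_0=Q\Pr(u_a(T)=u\mid g).$$

Put $\zeta=z\,g_{a,u}(j,b)$. We claim that

$$\mathbb E|K-K_0-\beta\zeta|\le\beta/100.\tag{7}$$

Fix a type $T$ containing $y$, and let $\xi=(\langle g_{a,u'},v_T\rangle)_{u'}$. Then $\mathbb E[\zeta\mid\xi]=\xi_u/\sqrt t$, so $\mathbb E[f_u(\xi)\zeta]=\beta$. Averaging over $T$ gives $\mathbb E[K\zeta]=\beta$.

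Moreover $\mathbb EK=1$ and $\mathbb EK^2=\mathbb E\Psi(\rho)$ with $s=1$, in which case $\mathbb E\rho=1/t$. Hence

$$\mathbb E(K-1-\beta\zeta)^2=\mathbb E[\Psi(\rho)-1-w_1\rho]+\frac{\beta^2}{Q-1}.$$

Similarly, $\mathbb E(K_0-1)^2=\mathbb E\Psi(\rho)-1$ with $s=0$.

Let $\alpha=L/Q+L/t$, which is as small as we wish if $C$ is large and $c$ is small. Apply Lemma A.3, and then (5) with $\theta=6L/t$. Both mean squares are $O(\alpha L/t)=O(\alpha\beta^2)$, which proves (7).

*Conclusion.* The vector $\mu-\mu_g$ is a marginal of $G-G_g$. So Lemma A.1(c) gives

$$\mathbb E\|D-(G_g-\mu_g\mu_g^\top)\|_1\le3\tau/\sqrt k\le\beta/400.$$

In (2), keep only the $2d$ code–anchor pairs, and use the Lipschitz property of $\psi$ together with (7):

$$\mathbb E\,\mathcal E(V)\ge\frac\beta{8d}\sum_{x,y}\mathbb E\big[\zeta_+-\zeta V(x,y)\big]-\frac\beta{200}.$$

Each coordinate of $g$ occurs in this sum once with each sign. By (6) and Lemma A.2,

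$$\mathbb E\,\mathcal E(V)\ge\frac\beta4\Big(\frac1{\sqrt{2\pi}}-\frac1{10}\Big)-\frac\beta{200}\ge\frac\beta{20}\ge\epsilon .$$

**Case 2: $k<(60\tau/\epsilon)^2$.**

If $m\ge\log\tau/\epsilon^2$, then $n\le2cN\tau/\epsilon^2$. Otherwise,

$$n=km<3600\,\tau^2\log\tau/\epsilon^4\le(3600/C)\,N\tau/\epsilon^2.$$

So $n$ is at most an arbitrarily small constant times $N\tau/\epsilon^2$. In this range the usual sign perturbation for low-rank distributions suffices (cf. Jain and Orlitsky, 2020).

Take anchors $b\in[Q]$ and codes $(a,z)\in[J]\times\{\pm1\}$, now with $J=\lfloor N/4\rfloor$. Distribute the classes as evenly as possible among the anchors. The fraction $\pi_b$ assigned to $b$ lies in $[1/(2Q),2/Q]$.

Let $g_{ab}$ be independent uniform signs, and set $\beta=25\epsilon\le1$. A class assigned to $b$ puts mass $1/2$ on $b$ and mass $(1+\beta zg_{ab})/(4J)$ on each $(a,z)$. The advantage is at most $Q/2+1\le\tau$.

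Comparing each sample with its law at $\beta=0$ gives $I(g;S)\le n\beta^2\le JQ/50$. Direct calculation shows that

$$D\big((a,z),b\big)=\frac{\pi_b\beta}{8J}\,z\Big(g_{ab}-\sum_{b'}\pi_{b'}g_{ab'}\Big).$$

The inner sum has expected absolute value at most $\sqrt{2/Q}$. Keep only these entries in (2). Since $\psi\ge0$, we may replace the prefactor $\pi_b$ by $1/(2Q)$. Lemma A.2 then gives, for $Q\ge400$,

$$\mathbb E\,\mathcal E(V)\ge\frac\beta8\Big(\frac12-\frac1{10}-\sqrt{2/Q}\Big)\ge\frac\beta{25}=\epsilon.\qquad∎$$

### A.3 Proof of Theorem 2.3 (Analysis of Algorithm 1)

By (2), the verifier returned in line 5 satisfies

$$\mathbb E\,\mathcal E(V)\le2\,\mathbb E\|\tilde G-G\|_1+4\sqrt{N/n}.\tag{8}$$

It remains to bound the error of $\tilde G$. Put $Y_i(f)=\langle f,\hat p_i-p_i\rangle$ and

$$W=\|\hat p-p\|_\tau,\qquad W_0^2=\max_{h\in[-1,1]^{N\times N}}\frac1k\sum_i\sum_xp_i(x)Y_i(h_x)^2.$$

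**Lemma A.4.** *We have $\mathbb EW^2\le v$ and $\mathbb EW_0^2\le3N\tau/n'+2/m'$.*

*Proof.* For $f\in[-1,1]^N$, Hoeffding's lemma gives $\mathbb Ee^{\lambda Y_i(f)}\le e^{\lambda^2/(2m')}$. Put $\theta=m'/4$. Averaging over a centered Gaussian $\lambda$ of variance $2\theta$ gives $\mathbb Ee^{\theta Y_i(f)^2}\le\sqrt2$. Each maximum over $f$ below is of a convex function, so it is attained at one of the $2^N$ sign vectors.

Let $a=\log\tau/\theta$. Then $\mathbb Ee^{\theta(Y_i(f)^2-a)_+}\le1+\sqrt2/\tau$. Independence of the classes and the exponential maximal inequality give

$$\mathbb E\max_f\sum_i\big(Y_i(f)^2-a\big)_+\le\frac{N\log2+\sqrt2\,k/\tau}\theta .$$

For $r\in\mathcal P_\tau$, each $r_i$ has mass one and $\sum_x\bar r(x)\le\tau$. Therefore

$$W^2\le a+\frac\tau k\max_f\sum_i\big(Y_i(f)^2-a\big)_+ .$$

Taking expectations and using $\tau\ge2$ proves the first claim.

For fixed weights $\omega_i\in[0,1]$, Jensen's inequality gives $\mathbb Ee^{\theta\omega_iY_i(f)^2}\le2^{\omega_i/2}$. Hence

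$$\mathbb E\max_f\sum_i\omega_iY_i(f)^2\le\frac{4\log2}{m'}\Big(N+\frac12\sum_i\omega_i\Big).\tag{9}$$

For each $x$ with $\bar p(x)>0$, apply (9) with $\omega_i=p_i(x)/\bar p(x)$. Multiply by $\bar p(x)/k$ and sum over $x$ to obtain the second claim. ∎

The next lemma applies Maurey's empirical method (Pisier, 1981) twice, first to the classes and then to the points within each class.

**Lemma A.5.** *For $2\le\tau\le N$ and $0<\eta\le1$, there is a set $\mathcal N$ of matrices with*

$$\log|\mathcal N|=O(N\tau\log\tau/\eta^2)$$

*such that the same-class law of every $p\in\mathcal P_\tau$ is within $\ell_1$ distance $\eta$ of a member of $\mathcal N$.*

*Proof.* Let $k_0=\lceil25\tau^2/\eta^2\rceil$ and $m_0=\lceil2N/\tau\rceil$, so that $2\le m_0\le3N/\tau$. Let $\mathcal N$ consist of the empirical same-class laws of all data sets with $k_0$ classes and $m_0$ points per class.

Draw $k_0$ of the true classes uniformly with replacement, and then draw $m_0$ points from each. By Lemma A.1(c) and (b), the resulting member of $\mathcal N$ has expected distance from $G$ at most

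$$\frac\tau{\sqrt{k_0}}+2\sqrt{\frac{N\tau}{k_0m_0}}+\frac{2N}{m_0\sqrt{k_0}}\le\frac{5\tau}{\sqrt{k_0}}\le\eta .$$

Each class of such a data set is a multiset. There are $\binom{N+m_0-1}{m_0}\le(e(1+\tau))^{m_0}$ of these, so $\log|\mathcal N|\le k_0m_0\log(e(1+\tau))$. ∎

**Large classes.** Suppose $m\ge C\log\tau/\epsilon^2$. By Cauchy–Schwarz, $\|\frac1k\sum_ir_id_i^\top\|_1\le\|d\|_\tau$ for every $r\in\mathcal P_\tau$. We have

$$G-\tilde G=\frac1k\sum_ip_i(p_i-q_i)^\top+\frac1k\sum_i(p_i-q_i)q_i^\top .$$

The choice of $q$ gives $\|p-q\|_\tau\le2W$. Thus $\mathbb E\|\tilde G-G\|_1\le4\sqrt v=O(\epsilon/\sqrt C)$, and (8) proves the theorem in this case.

**Small classes.** Now suppose $m<C\log\tau/\epsilon^2$. Put

$$\Omega=\max_{h\in\mathcal H}|\hat g(h)-\langle G,h\rangle|,\qquad H=\log(2|\mathcal H|)=O(N\tau\log\tau/\epsilon^2).$$

Choose $A\in\mathcal N$ with $\|A-G\|_1\le\eta$. The discrepancy minimized in line 4 is at most $\eta+\Omega$ at $A$, and hence also at $\tilde G$. Testing against $\operatorname{sign}(\tilde G-A)$ gives

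$$\|\tilde G-G\|_1\le3\eta+2\Omega.\tag{10}$$

Write $s_i(x)=\langle h_x,\hat p_i-q_i\rangle$. Expanding (4), we find that $\hat g(h)-\langle G,h\rangle$ equals

$$\frac1k\sum_i(\hat p_i'-p_i)^\top hq_i+\frac1k\sum_ip_i^\top h(\hat p_i-p_i)+\frac1k\sum_i\big\langle p_i,[s_i]_B-s_i\big\rangle+\frac1k\sum_i\big\langle\hat p_i'-p_i,[s_i]_B\big\rangle .$$

We bound the four terms uniformly over $h\in\mathcal H$.

The tuple $q$ is independent of the second half of the data. By Lemma A.1(a), each of the first two terms has expected maximum absolute value at most $\sqrt{N\tau/n'}$.

Since $p\in\mathcal P_\tau$, definition (3) gives

$$\frac1k\sum_i\langle p_i,s_i^2\rangle\le\|\hat p-q\|_\tau^2\le W^2.$$

As $|[s]_B-s|\le s^2/B$, the third term is at most $W^2/B$ in absolute value.

Given the first half of the data, the fourth term is an average of $n'$ independent centered variables. They are bounded by $2B$, and their average variance is at most $W^2$. For $0<\lambda\le1/(2B)$, use $e^y\le1+y+y^2$ on $[-1,1]$ and the exponential maximal inequality. The conditional expectation of the maximum absolute value of this term is then at most

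$$\frac H{\lambda n'}+\lambda W^2.\tag{11}$$

*If $B=v/\eta$,* then $\kappa=\log\tau$. The assumptions on $n$ and $m$ give $N\tau/n=O(\log\tau/m)$, so $v=O(\log\tau/m)$. Taking $\lambda=1/(2B)$ yields

$$\mathbb E\Omega\le2\sqrt{\frac{N\tau}{n'}}+\frac{3\eta}2+\frac{2vH}{\eta n'}\le\frac{3\eta}2+O\big(\epsilon/\sqrt C\big).$$

The last step uses $n\ge CN\tau\log^2\tau/(m\epsilon^4)$.

*If $B=\infty$,* then $\kappa=\lceil m\epsilon\rceil$. The tuple $q$ cancels from (4), so we may take $q=p$ in the expansion. The third term vanishes, $|s_i|\le2$, and (11) holds with $W_0$ in place of $W$ for every $\lambda\le1/4$. Take $\lambda=\frac14\min\{1,m'\eta\}$. Lemma A.4 yields

$$\mathbb E\Omega\le2\sqrt{\frac{N\tau}{n'}}+\frac{N\tau}{n'}+\frac\eta2+\frac H{\lambda n'}\le\frac\eta2+O\big(\epsilon/\sqrt C\big).$$

The last step uses $n\ge C\max\{1,m\epsilon\}N\tau\log\tau/(m\epsilon^4)$.

In both cases $\mathbb E\Omega\le4\eta$ for large $C$. By (8) and (10),

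$$\mathbb E\,\mathcal E(V)\le22\eta+4\sqrt{N/n}\le\epsilon.\qquad∎$$

**The polynomial-time variant.** Define

$$\|d\|_*^2=\frac\tau k\max\Big\{\sum_id_i^\top Xd_i:\ X\succeq0,\ X_{xx}=1\text{ for all }x\Big\}.$$

This seminorm dominates $\|d\|_\tau$. Nesterov (1998) shows that, for a positive semidefinite quadratic form, this relaxation exceeds the maximum over sign vectors by a factor of at most $\pi/2$. So (9) with all $\omega_i=1$ gives

$$\mathbb E\|\hat p-p\|_*^2=O(N\tau/n+\tau/m).$$

Minimizing $\|\hat p-q\|_*$ over the polytope $\mathcal P_\tau$ to additive accuracy $\eta$ is a convex program solvable in polynomial time. The argument for large classes then gives excess risk at most $\epsilon$ whenever $n\ge CN\tau/\epsilon^2$ and $m\ge C\tau/\epsilon^2$.

### A.4 Proof of Proposition 2.4 (Training on all pairs)

Here $\hat p_i$ denotes the empirical distribution of all $m$ samples of class $i$. An empirical minimizer has $\psi(\hat G-\hat F,V)=0$ in every entry, so

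$$\mathcal E(V)\le\|\hat G-G\|_1+\|\hat F-F\|_1.$$

Write

$$\hat p_i\hat p_j^\top-p_ip_j^\top=(\hat p_i-p_i)\hat p_j^\top+p_i(\hat p_j-p_j)^\top.$$

In each of the two resulting sums, first average over the index of the centered factor. Each such average has expected $\ell_1$ norm at most $\sqrt{N/((k-1)m)}$. Thus $\mathbb E\|\hat F-F\|_1\le2\sqrt{2N/n}$, and Lemma A.1(b) completes the upper bound.

For the lower bound, divide $\mathcal X$ into two equal halves. Make $k/2$ classes uniform on the first half and the rest uniform on the second. Then $\tau(p)=2$, and $D(x,y)=1/N^2$ on the $N^2/2$ ordered pairs that lie within a half.

Suppose $x\ne y$ both occur in the sample but never in the same class. Then $\hat G(x,y)=0<\hat F(x,y)$, so every empirical minimizer has $V(x,y)=0$.

A given point is absent from the sample with probability $(1-2/N)^{n/2}\le e^{-3}$. At most $nm=n^2/k\le N^2/10$ ordered pairs occur within a class. The hypotheses also force $N\ge60$, since $6N\le nm\le N^2/10$. The expected number of within-half pairs with $V=0$ is therefore at least

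$$\frac{N^2}2\big(1-2e^{-3}\big)-N-\frac{N^2}{10}\ge\frac{N^2}4 .$$

By (2), each such pair contributes at least $1/N^2$ to the excess risk. ∎
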